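\documentclass[12pt]{article}

\usepackage{mathpazo}
\usepackage{mathtools,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\begin{document}

\title{\textsf{Baillon-Bruck-Reich via minimizing sequences:
a short proof of strong convergence for divergent-series parameters}}
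\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartz, Bauschke, and Gao recently proved that the Krasnosel'ski\u\i-Mann
iterates of a \emph{linear} nonexpansive mapping on a Hilbert space converge
\emph{strongly} to the fixed point nearest to the starting point whenever the
parameters obey the divergent-series condition. Their proof combines a theorem
of Reich, an orthogonal decomposition obtained from monotone operator theory,
and a density argument.

We give a short proof from first principles. The iterates minimize the norm
over an affine subspace that they never leave, so they form a Cauchy sequence
by the parallelogram law. A single inequality yields both the convergence and
the formula for the limit.
\end{abstract}

\section{Introduction}

Our setting is as follows:
\begin{empheq}[box=\mybluebox]{equation}
\text{$\big(X,\scal{\cdot}{\cdot}\big)$ is a real Hilbert space with norm $\|\cdot\|$,}
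\end{empheq}
and
\begin{empheq}[box=\mybluebox]{equation}
\label{e:T}
\text{$T$ is a nonexpansive self-mapping of $X$ whose fixed point set $F$ is nonempty.}
\end{empheq}
We abbreviate $(1-\lambda)\Id+\lambda T$ by $T_\lambda$, and we fix parameters
\begin{empheq}[box=\mybluebox]{equation}
\label{e:div}
\text{$(\lambda_n)_\nnn$ in $[0,1]$ with
$\textstyle\sum_\nnn(1-\lambda_n)\lambda_n=+\infty$.}
\end{empheq}
The \emph{Krasnosel'ski\u\i-Mann iteration} with starting point $x_0\in X$ is
\begin{equation}
\label{e:KM}
(\forall\nnn)\quad x_{n+1}:=T_{\lambda_n}x_n.
\end{equation}
It underlies many splitting methods in optimization (see \cite{BC2017}).
The next two facts provide context; our proof uses neither.

\begin{fact}[Reich]
\label{f:Reich}
The sequence $(x_n)_\nnn$ has a weak limit in $F$, and $x_n-Tx_n\to0$.
\end{fact}
\begin{proof}
See \cite[Theorem~2]{Reich} or \cite[Theorem~5.15]{BC2017}.
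The second assertion goes back to Groetsch \cite{Groetsch}.
\end{proof}

An example of Genel and Lindenstrauss \cite{GL} rules out norm convergence in
general. For linear mappings, the situation is better:

\begin{fact}[Baillon-Bruck-Reich]
\label{f:BBR}
If $T$ is linear and $\lambda_n\equiv\lambda\in\left]0,1\right[$,
then $x_n\to P_Fx_0$.
\end{fact}
\begin{proof}
See \cite[Example~5.29]{BC2017}, which builds on \cite{BBR} and \cite{BR}.
\end{proof}

Bauschke and Gao \cite{BG} reached the same conclusion for parameters in a
compact subinterval of $\left]0,1\right[$. Bartz, Bauschke, and Gao \cite{BBG}
then showed that \eqref{e:div} suffices. Their proof, the simplest earlier one
that we know of, follows the classical pattern of the mean ergodic theorem:
establish that $F^\perp=\overline{\ran}\,(\Id-T)$, treat $\ran(\Id-T)$ with
Fact~\ref{f:Reich}, and pass to the closure. For more on the link between
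linear iterations and ergodic theorems, see \cite{Dotson} and
\cite[Section~2]{BG26}.

\emph{Our aim is to prove the Bartz-Bauschke-Gao theorem, at full strength,
without decomposing the space and without any auxiliary convergence theorem.
We do so by showing that $(x_n)_\nnn$ is a minimizing sequence for the norm on
$x_0+\ran(\Id-T)$.}

Section~\ref{s:main} contains the proof (see Theorem~\ref{t:main}), followed by
a comparison with earlier arguments and a remark on odd mappings.
Section~\ref{s:last} closes with a summary and a question.

As in \cite{BC2017}, $\Id$ denotes the identity, $\ran$ the range, $P_F$ the
projector onto $F$, and $\to$ convergence in norm.

\section{Main result}
\label{s:main}

Put
\begin{equation}
W:=\ran(\Id-T),\qquad S_0:=\Id,\qquad S_{n+1}:=T_{\lambda_n}S_n.
\end{equation}
Thus $x_n=S_nx_0$, and $S_n$ fixes each point of $F$. When $T$ is linear, $W$
is a linear subspace (possibly not closed), and $S_n$ commutes with $T$ because
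it is a polynomial in $T$. Expanding the squares shows that, for $a,b\in X$ and
$\lambda\in\mathbb{R}$,
\begin{equation}
\label{e:id}
\|(1-\lambda)a+\lambda b\|^2
=(1-\lambda)\|a\|^2+\lambda\|b\|^2-(1-\lambda)\lambda\|a-b\|^2.
\end{equation}
The case $\lambda=\tfrac12$ is the parallelogram law.

\begin{proposition}
\label{p:key}
Let $T$ be linear, let $y\in X$, and let $w\in W$. Then $S_nw\to0$ and
\begin{equation}
\label{e:key}
\|y+w\|\geq\lim_{n\to\infty}\|S_ny\|.
\end{equation}
\end{proposition}
\begin{proof}
For every $v\in X$, we have $\|TS_nv\|\leq\|S_nv\|$, so \eqref{e:id} gives
\begin{equation}
\label{e:descent}
\|S_{n+1}v\|^2\leq\|S_nv\|^2-(1-\lambda_n)\lambda_n\|S_n(v-Tv)\|^2.
\end{equation}
In particular, $\lim_n\|S_nv\|$ exists and is at most $\|v\|$, for every $v$.
Write $w=v-Tv$ and sum \eqref{e:descent} to get
$\sum_\nnn(1-\lambda_n)\lambda_n\|S_nw\|^2\leq\|v\|^2$.
By \eqref{e:div}, $\lim_n\|S_nw\|$ must be $0$. Hence
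$\|y+w\|\geq\lim_n\|S_ny+S_nw\|=\lim_n\|S_ny\|$.
\end{proof}

The theorem follows by reading \eqref{e:key} twice, first with $y=x_0$ and then
with $y\in F$.

\begin{theorem}[main result; Bartz-Bauschke-Gao]
\label{t:main}
Let $T\colon X\to X$ be linear and nonexpansive, and let $(\lambda_n)_\nnn$
satisfy \eqref{e:div}. Then, for every $x_0\in X$, the iterates \eqref{e:KM}
converge in norm to $P_Fx_0$.
\end{theorem}
\begin{proof}
Set $\ell:=\lim_n\|x_n\|$. Each step $x_{n+1}-x_n=-\lambda_n(x_n-Tx_n)$ lies in
$W$, so $x_0+W$ contains all iterates and all midpoints $\tfrac12(x_m+x_n)$.
Thus \eqref{e:key} with $y=x_0$ gives $\|x_m+x_n\|\geq2\ell$, and the
parallelogram law yields
\begin{equation}
\label{e:Cauchy}
\|x_m-x_n\|^2\leq2\|x_m\|^2+2\|x_n\|^2-4\ell^2\to0
\quad\text{as $m,n\to\infty$.}
\end{equation}
Hence $x_n\to p$ for some $p\in X$, and $p\in F$ because
$p-Tp=\lim_nS_n(x_0-Tx_0)=0$.

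For $y=f\in F$, inequality \eqref{e:key} says that $\|f+w\|\geq\|f\|$ for all
$w$ in the subspace $W$, that is, $f\perp W$. Therefore
$\scal{x_0-p}{f}=\lim_n\scal{x_0-x_n}{f}=0$ for every $f\in F$, and so
$p=P_Fx_0$.
\end{proof}

The proof is complete, and nothing in it depends on the remarks that follow.

\begin{remark}[what is no longer needed]
The proof in \cite{BBG} has five ingredients:
\begin{enumerate}[(i)]
\item Fact~\ref{f:Reich}, to obtain $S_nw\to0$ for $w\in W$;
\item the identity $\Fix T=\Fix T^*$, obtained from the maximal monotonicity of
$\Id-T$;
\item the duality between kernels and ranges, to obtain $F^\perp=\overline{W}$;
\item the splitting $x_0=P_Fx_0+P_{F^\perp}x_0$;
\item an $\varepsilon$-approximation of $P_{F^\perp}x_0$ by points of $W$.
\end{enumerate}
We keep the conclusion of (i), which we read off from \eqref{e:descent}, and we
dispense with (ii)--(v). The inclusion $F^\perp\subseteq\overline{W}$, on which
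that proof rests, now comes out as a consequence: if $x_0\perp F$, then
$x_0=\lim_n(x_0-x_n)\in\overline{W}$. Even the projection theorem is not
invoked. The computation \eqref{e:Cauchy} is the one by which that theorem is
usually proved, so it is already implicit in (iii) and (iv); here it is applied
directly to the iterates.
\end{remark}

\begin{remark}[where the ideas come from]
Inequality \eqref{e:descent} is the standard descent estimate for \eqref{e:KM}
(see the proof of \cite[Theorem~5.15]{BC2017}). Commutativity is exploited in
\cite{BG}, and it is used in \cite{BBG} to get $S_nw\to0$. Minimizing the norm
over a convex set attached to an orbit is the idea behind the proofs of the
mean ergodic theorem by Birkhoff \cite{Birkhoff} and Riesz \cite{Riesz}.
Deducing the Cauchy property from a lower bound on $\|x_m+x_n\|$ is the device
that Baillon, Bruck, and Reich \cite{BBR} apply to the powers of an odd
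mapping. They obtain the bound by shifting the index, which requires the same
mapping at every step. What we add is that \eqref{e:key} supplies this bound
for variable parameters and also identifies the limit.
\end{remark}

\begin{remark}[the Cauchy argument reaches beyond linearity]
\label{r:odd}
It is asked in \cite{BBG} what happens when $T$ is merely \emph{odd}. No
orthogonal decomposition is available then, but $\|x_m+x_n\|$ can still be
bounded from below, by performing the shift of \cite{BBR} in continuous time.
We claim: \emph{if $T$ is odd, \eqref{e:T} and \eqref{e:div} hold, and
$\sup_\nnn\lambda_n<1$, then $(x_n)_\nnn$ converges in norm to a point of $F$.}

Indeed, put $A:=\Id-T$. Because $T0=0$, \eqref{e:id} shows that $\|x_n\|$
decreases to some $\ell$ and that $\sum_\nnn\lambda_n\|Ax_n\|^2<\infty$.
Let $t_n:=\sum_{k<n}\lambda_k$, so that $t_n\to\infty$.
For $t\in\left[t_n,t_{n+1}\right[$, set
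\begin{equation}
z(t):=x_n,\qquad e(t):=(t-t_n)Ax_n,\qquad u(t):=z(t)-e(t).
\end{equation}
Then $u$ is continuous and piecewise affine, $u(t_n)=x_n$, and $u'=-Az$ almost
everywhere. Moreover, $e(t)\to0$, $\|u(t)\|\to\ell$, and
$\int_0^\infty\|e\|^2=\tfrac13\sum_\nnn\lambda_n^3\|Ax_n\|^2<\infty$.
Fix $m\leq n$, and write $h:=t_n-t_m$ and $a:=Az(t)+Az(t+h)$.
Oddness gives $\|Tx+Ty\|\leq\|x+y\|$ for all $x,y\in X$, whence
$\|a\|^2\leq2\scal{a}{z(t)+z(t+h)}$. So, for almost every $t$,
\begin{equation}
\frac{d}{dt}\|u(t)+u(t+h)\|^2
\leq-\|a\|^2+2\scal{a}{e(t)+e(t+h)}
\leq\|e(t)+e(t+h)\|^2.
\end{equation}
Integration over $\left[t_m,\infty\right[$ gives
$\|x_m+x_n\|^2\geq4\ell^2-4\int_{t_m}^\infty\|e\|^2$.
As in \eqref{e:Cauchy}, $(x_n)_\nnn$ is a Cauchy sequence. Its limit lies in
$F$ because $\liminf_n\|Ax_n\|=0$.
\end{remark}

\section{Conclusions}
\label{s:last}

For linear $T$, the divergent-series condition makes the
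Krasnosel'ski\u\i-Mann iterates a minimizing sequence for the norm on
$x_0+\ran(\Id-T)$. The theorem of Bartz, Bauschke, and Gao, including its
formula for the limit, therefore needs only elementary inner product algebra
and the completeness of $X$. A variant of the argument gives strong convergence
for odd mappings when the parameters stay away from $1$. We do not know whether
this last restriction can be dropped.

\end{document}
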